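# A SHORT PROOF OF STRONG CONVERGENCE OF A PARALLEL ALGORITHM FOR INCLUSION AND FIXED POINT PROBLEMS IN UNIFORMLY CONVEX, $q$-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Puangpee and Suantai. Their parallel algorithm seeks a common solution, assumed to exist, of finitely many quasi-variational inclusions and nonexpansive fixed point problems. The space is uniformly convex and $q$-uniformly smooth, with a weakly sequentially continuous generalized duality mapping. The proof rests on one linear estimate for the distance to the limit and one application of uniform convexity to three points of a ball. We keep the original control conditions, except for the two on successive differences of the parameters, which are not needed. With the help of Reich's theorem, the weak continuity assumption is then removed as well.

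**Key Words and Phrases**: Accretive operator, variational inclusion problem, nonexpansive mapping, uniform convexity, strong convergence.

**2020 Mathematics Subject Classification**: 47H06, 47H09, 47H10, 47J25.

## 1. Introduction

Consider a real Banach space $X$, a nonempty closed convex set $C\subset X$, and operators $A:C\to X$ and $B:X\to 2^X$. The *quasi-variational inclusion problem* asks for a point $x$ with
$$0\in Ax+Bx. \tag{1.1}$$
Variational inequalities and the minimization of a sum of a smooth and a nonsmooth convex function can be written in this form.

The forward-backward method for (1.1) goes back to Lions and Mercier [9] and Passty [12]. With $J^B_\lambda=(I+\lambda B)^{-1}$, it reads
$$x_{n+1}=J^B_\lambda(x_n-\lambda Ax_n). \tag{1.2}$$
In 2012, López et al. [10] obtained strong convergence in uniformly convex, $q$-uniformly smooth spaces by adding an anchor term of Halpern's type [8]. In 2019, Suantai, Cholamjiak and Sunthrayuth [17] placed a convergent sequence of anchors $u_n$ inside the resolvent and included a nonexpansive mapping $S$:
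$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_nAx_n\big). \tag{1.3}$$

In 2021, Puangpee and Suantai [13] considered inverse strongly accretive operators $A_k$, $m$-accretive operators $B_k$ and nonexpansive mappings $S_i$ for which
$$\Omega:=\Big(\bigcap_{i=1}^M F(S_i)\Big)\cap\Big(\bigcap_{k=1}^N(A_k+B_k)^{-1}0\Big) \tag{1.4}$$
is nonempty. Their algorithm, recalled in (3.1), computes several candidates in parallel and keeps the one farthest from the current iterate. Their main theorem [13, Theorem 3.4] concerns uniformly convex, $q$-uniformly smooth spaces with a weakly sequentially continuous generalized duality mapping. Under the control conditions recalled in Section 3, it asserts strong convergence to the image of $\lim u_n$ under the sunny nonexpansive retraction onto $\Omega$.

The argument in [13] is the only one we know for this theorem. It draws on twelve preliminary results. It first derives $x_{n+1}-x_n\to0$ from Suzuki's lemma [18], then controls the residuals by several chains of estimates for $q$-th powers of norms, and ends with demiclosedness and Xu's recursion lemma [21]. The first step, [13, Lemma 3.2], compares consecutive iterations with the selected indices held fixed, so as written it does not cover a change of those indices.

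The closest general method is that of Saejung [15] and Aoyama and Toyoda [1] for iterations $x_{n+1}=\sigma_nu+(1-\sigma_n)T_nx_n$ with $u\in C$. The proof in [1] combines strongly nonexpansive sequences, Maingé's lemma [11], Xu's lemma and Reich's theorem [14]. It does not apply directly to (3.1), where the anchor is inside a resolvent and may lie outside $C$.

The purpose of this paper is to prove the theorem of [13] without these tools. The new iterate is a convex combination of three points, none of which is farther from the prospective limit than $x_n$ is, up to an error tending to zero. If the distance to the limit hardly decreases, uniform convexity forces the three points together, and the farthest-point rule then makes all the residuals small. Apart from the definitions and the inequality that defines the smoothness constant, we need only the contraction principle and weak sequential compactness. The existence of the retraction, taken for granted in [13], is proved along the way.

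Several ideas are borrowed. Examining only the indices at which the distance hardly decreases comes from Maingé [11] and Saejung and Yotkaew [16]; see also [3, Lemma 3.1]. Our use of uniform convexity is a three-point form of the argument that averaged mappings are strongly nonexpansive [7]. Lemma 2.2 follows Browder [4], and the averaging in Lemma 3.1 is Bruck's [6]. The simplification comes from applying uniform convexity only to the outer convex combination. The forward-backward step then needs just the linear estimate (3.2).

## 2. Preliminaries

Throughout, $q>1$, $X$ is a real, uniformly convex and $q$-uniformly smooth Banach space, and $C\subset X$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T$ and $\rightharpoonup$ for weak convergence.

*Uniform convexity* means that $a_n-b_n\to0$ whenever $\|a_n\|,\|b_n\|\le1$ and $\|(a_n+b_n)/2\|\to1$. It implies that $X$ is strictly convex and that bounded sequences have weakly convergent subsequences.

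The *generalized duality mapping* $j=j_q$ assigns to $x$ the unique functional with $\langle x,j(x)\rangle=\|x\|^q$ and $\|j(x)\|=\|x\|^{q-1}$. It is *weakly sequentially continuous* if $x_n\rightharpoonup x$ implies $j(x_n)\overset{*}{\rightharpoonup}j(x)$. The *$q$-uniform smoothness coefficient* is a constant $\kappa_q>0$ for which
$$\|x+y\|^q\le\|x\|^q+q\langle y,j(x)\rangle+\kappa_q\|y\|^q,\quad\forall x,y\in X; \tag{2.1}$$
see [20]. We also put $\nu(x)=\|x\|^{1-q}j(x)$ for $x\neq0$ and $\nu(0)=0$. Thus $\|\nu(x)\|\le1$ and $\langle x,\nu(x)\rangle=\|x\|$.

An operator $B$ with domain $D(B)$ is *accretive* if $\langle a-b,j(x-y)\rangle\ge0$ for all $a\in Bx$ and $b\in By$. For $\lambda>0$ this gives $\|x-y\|\le\|(x+\lambda a)-(y+\lambda b)\|$, so the resolvent $J^B_\lambda$ is single-valued and nonexpansive. If every resolvent is defined on all of $X$, then $B$ is *$m$-accretive*. If $T$ is nonexpansive, then $I-T$ is accretive.

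For $\alpha>0$, a mapping $A:C\to X$ is *$\alpha$-inverse strongly accretive* ($\alpha$-isa) *of order $q$* if
$$\langle Ax-Ay,j(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\quad\forall x,y\in C.$$
A retraction $Q$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for every $t\ge0$ for which the left side is defined.

The next two lemmas are classical. We include their proofs so that the whole argument is on the page.

**Lemma 2.1.** (cf. [2, 10]) *Let $A:C\to X$ be $\alpha$-isa of order $q$, let $B$ be $m$-accretive with $D(B)\subset C$, and put $\mu=(\alpha q/\kappa_q)^{1/(q-1)}$. Then:*

*(a) $I-tA$ is nonexpansive for $0<t\le\mu$; in particular, $A$ is Lipschitz continuous;*

*(b) $(I+A+B)^{-1}$ is a nonexpansive mapping of $X$ into $C$ with fixed point set $(A+B)^{-1}0$.*

*Proof.* Part (a) holds because (2.1) gives
$$\|x-y-t(Ax-Ay)\|^q\le\|x-y\|^q-t(\alpha q-\kappa_qt^{q-1})\|Ax-Ay\|^q.$$
Since $A+B$ is accretive, for (b) it suffices to solve $u\in x+Ax+Bx$ for each $u\in X$. Take $t=\mu/(1+\mu)$. By (a), the mapping $x\mapsto J^B_t\big(tu+(1-t)(x-\mu Ax)\big)$ is a strict contraction of $C$. Since $(1-t)\mu=t$, its fixed point is a solution. □

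**Lemma 2.2.** (cf. [4]) *Suppose that $j$ is weakly sequentially continuous. Let $T:X\to X$ be nonexpansive with $F(T)\ne\emptyset$, and let $u\in X$. Then there is $p\in F(T)$ such that*
$$\limsup_{n\to\infty}\langle u-p,j(v_n-p)\rangle\le0 \tag{2.2}$$
*for every bounded sequence $\{v_n\}$ with $v_n-Tv_n\to0$.*

*Proof.* For $m\ge1$, let $p_m$ be the fixed point of the contraction $x\mapsto(u+mTx)/(m+1)$. Then $u-p_m=m(p_m-Tp_m)$, so accretivity of $I-T$ gives
$$\langle u-p_m,j(v-p_m)\rangle\le m\langle v-Tv,j(v-p_m)\rangle,\quad\forall v\in X. \tag{2.3}$$
Let $W\supset F(T)$ be the set of weak limits of sequences $\{v_n\}$ with $v_n-Tv_n\to0$. Passing to the limit in (2.3) along such a sequence, we get, for every $w\in W$,
$$\langle u-p_m,j(w-p_m)\rangle\le0,\quad\text{that is,}\quad\|w-p_m\|^q\le\langle w-u,j(w-p_m)\rangle. \tag{2.4}$$

Taking $w\in F(T)$ shows that $\{p_m\}$ is bounded. Hence $p_m-Tp_m\to0$, and a subsequence of $\{p_m\}$ converges weakly to some $p\in W$. By (2.4) with $w=p$, this subsequence converges in norm. Therefore $Tp=p$, and (2.4) yields $\langle u-p,j(w-p)\rangle\le0$ for all $w\in W$. This proves (2.2), since every subsequence of $\{v_n\}$ has a further subsequence converging weakly to a point of $W$. □

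**Remark 2.3.** The following standard observation (cf. [5]) serves only to name the point $p$. Constant sequences in (2.2) give
$$\langle u-p,j(w-p)\rangle\le0,\quad\forall w\in F(T). \tag{2.5}$$
If $\tilde p\in F(T)$ satisfies (2.5) for $\tilde u$, adding the two inequalities gives $\|p-\tilde p\|^q\le\langle u-\tilde u,j(p-\tilde p)\rangle$. So (2.5) determines $p=:Q_{F(T)}u$, and $Q_{F(T)}$ is nonexpansive on $X$. It is a sunny retraction, because (2.5) holds with $p=u$ when $u\in F(T)$ and is preserved when $u$ is replaced by $p+t(u-p)$, $t\ge0$.

Conversely, let $P$ be a sunny nonexpansive retraction of a convex set onto $F(T)$, and let $p=Pu$. Then $\|p-w\|\le\|p-w+t(u-p)\|$ for $w\in F(T)$ and $0<t\le1$. Applying (2.1) and letting $t\to0$ gives (2.5). Hence $P$ is a restriction of $Q_{F(T)}$.

## 3. Main results

In this section $j$ is weakly sequentially continuous. For $k=1,\dots,N$, let $A_k:C\to X$ be $\alpha_k$-isa of order $q$ and let $B_k$ be $m$-accretive with $D(B_k)\subset C$. For $i=1,\dots,M$, let $S_i:C\to C$ be nonexpansive. Assume that the set $\Omega$ in (1.4) is nonempty, and put $\alpha=\min_k\alpha_k$.

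Given $x_1\in C$ and a sequence $u_n\to u'$ in $X$, the algorithm of [13] is
$$\begin{cases}
y_{k,n}=J^{B_k}_{\lambda_n}\big(\sigma_nu_n+(1-\sigma_n)x_n-\lambda_nA_kx_n\big),\quad k=1,\dots,N,\\
\qquad k_n\text{ is any index maximizing }\|y_{k,n}-x_n\|,\\
z_{i,n}=(1-\gamma_{i,n})S_ix_n+\gamma_{i,n}y_{k_n,n},\quad i=1,\dots,M,\\
\qquad i_n\text{ is any index maximizing }\|z_{i,n}-x_n\|,\\
x_{n+1}=\beta_nx_n+(1-\beta_n)z_{i_n,n}.
\end{cases}\tag{3.1}$$
All the points it generates lie in $C$. We assume the following control conditions:

(i) $\sigma_n\in(0,1)$, $\sigma_n\to0$ and $\sum_n\sigma_n=\infty$;

(ii) there is $\theta>0$ such that all $\beta_n$ and $\gamma_{i,n}$ lie in $[\theta,1-\theta]$;

(iii) $\inf_n\lambda_n>0$ and $\dfrac{\lambda_n}{1-\sigma_n}\le\Big(\dfrac{\alpha q}{\kappa_q}\Big)^{1/(q-1)}$ for all $n$.

The conditions of [13, Theorem 3.4] imply these. They require in addition that $\lambda_{n+1}-\lambda_n\to0$, that $\gamma_{i_n,n+1}-\gamma_{i_n,n}\to0$, and that the quotients in (iii) stay away from the upper bound.

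We first describe $\Omega$ by a single mapping defined on the whole space.

**Lemma 3.1.** *Put $R_k=(I+A_k+B_k)^{-1}$ and*
$$T=\frac1{M+N}\Big(\sum_{k=1}^NR_k+\sum_{i=1}^MS_iR_1\Big).$$
*Then $T:X\to X$ is nonexpansive and $F(T)=\Omega$.*

*Proof.* By Lemma 2.1(b), each summand is nonexpansive on $X$ and fixes every point of $\Omega$. Let $x=Tx$ and $w\in\Omega$. Then $x-w$ is the mean of the vectors $R_kx-w$ and $S_iR_1x-w$, whose norms are at most $\|x-w\|$. By strict convexity they all equal $x-w$. Thus $R_kx=x$ and $S_ix=S_iR_1x=x$ for all $k$ and $i$, so $x\in\Omega$. □

Let $p=Q_\Omega u'$ be the point given by Lemma 2.2 for this $T$ and $u=u'$. Write
$$y_n=y_{k_n,n},\qquad\gamma_n=\gamma_{i_n,n},\qquad d_n=\|x_n-p\|,\qquad h_n=\langle u_n-p,\nu(y_n-p)\rangle.$$
By (ii), all three weights in the convex combination
$$x_{n+1}=\beta_nx_n+(1-\beta_n)(1-\gamma_n)S_{i_n}x_n+(1-\beta_n)\gamma_ny_n$$
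are at least $\delta:=\theta^2$. Put $\eta_n=(1-\beta_n)\gamma_n\sigma_n$, so that $\delta\sigma_n\le\eta_n\le\sigma_n$. Put also $K=\max\{d_1,\sup_n\|u_n-p\|\}$, so that $h_n\le K$.

**Lemma 3.2.** *For every $n$,*
$$\|y_n-p\|\le(1-\sigma_n)d_n+\sigma_nh_n, \tag{3.2}$$
$$d_{n+1}\le(1-\eta_n)d_n+\eta_nh_n. \tag{3.3}$$
*In particular, $d_n\le K$ and $d_{n+1}\le d_n+K\sigma_n$.*

*Proof.* Let $k=k_n$ and $V=I-\frac{\lambda_n}{1-\sigma_n}A_k$, which is nonexpansive by Lemma 2.1(a). We have
$$\sigma_nu_n+(1-\sigma_n)Vx_n\in y_n+\lambda_nB_ky_n,\qquad\sigma_np+(1-\sigma_n)Vp\in p+\lambda_nB_kp.$$
Subtract and apply the functional $\nu(y_n-p)$. Since $B_k$ is accretive,
$$\|y_n-p\|\le\sigma_nh_n+(1-\sigma_n)\|Vx_n-Vp\|,$$
which gives (3.2). As $\|S_{i_n}x_n-p\|\le d_n$, the triangle inequality gives (3.3). The last assertions follow from (3.3) and $h_n\le K$, the first of them by induction. □

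**Lemma 3.3.** *Let $\Lambda\subset\mathbb N$ be infinite, with $\inf_{n\in\Lambda}d_n>0$ and $d_{n+1}-d_n\to0$ along $\Lambda$. Then $x_n-y_n\to0$ and $y_n-Ty_n\to0$ along $\Lambda$.*

*Proof.* All limits are taken along $\Lambda$. By (3.2), the points $x_n$, $S_{i_n}x_n$ and $y_n$ lie in the closed ball with center $p$ and radius $r_n=d_n+K\sigma_n$. Let $\{v_n\}$ be either $\{S_{i_n}x_n\}$ or $\{y_n\}$. Since the three weights are at least $\delta$, the point $x_{n+1}$ is a convex combination of $(x_n+v_n)/2$, with weight $2\delta$, and another point of this ball. Hence
$$0\le2\delta\Big(r_n-\Big\|\frac{x_n+v_n}2-p\Big\|\Big)\le r_n-d_{n+1}\to0.$$
The radii are bounded and bounded away from zero, so uniform convexity gives $v_n-x_n\to0$. Thus $y_n-x_n\to0$ and $S_{i_n}x_n-x_n\to0$, and therefore $z_{i_n,n}-x_n\to0$.

By the choice of $k_n$ and $i_n$, it follows that $y_{k,n}-x_n\to0$ and $z_{i,n}-x_n\to0$ for all $k$ and $i$. Consequently
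$$S_ix_n-x_n=\frac{z_{i,n}-x_n-\gamma_{i,n}(y_n-x_n)}{1-\gamma_{i,n}}\to0$$
and, since $A_k$ is Lipschitz continuous,
$$\xi_{k,n}:=\frac{\sigma_n(u_n-x_n)+x_n-y_{k,n}}{\lambda_n}+A_ky_{k,n}-A_kx_n\to0.$$
By (3.1), $\xi_{k,n}\in(A_k+B_k)y_{k,n}$, that is, $y_{k,n}=R_k(y_{k,n}+\xi_{k,n})$. Therefore
$$\|R_kx_n-y_{k,n}\|\le\|x_n-y_{k,n}-\xi_{k,n}\|\to0.$$
So $R_kx_n-x_n\to0$ for all $k$, and then $S_iR_1x_n-x_n\to0$ for all $i$. Hence $Tx_n-x_n\to0$. Since $T$ is nonexpansive and $x_n-y_n\to0$, also $Ty_n-y_n\to0$. □

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $X$ be a real, uniformly convex and $q$-uniformly smooth Banach space whose generalized duality mapping $j_q$ is weakly sequentially continuous, and let $C\subset X$ be nonempty, closed and convex. For $k=1,\dots,N$ and $i=1,\dots,M$, suppose that $A_k:C\to X$ is $\alpha_k$-isa of order $q$, that $B_k$ is $m$-accretive with $D(B_k)\subset C$, and that $S_i:C\to C$ is nonexpansive. Assume that $\Omega\neq\emptyset$, that $u_n\to u'\in X$, and that (i)–(iii) hold. Then, for every $x_1\in C$, the sequence $\{x_n\}$ defined by (3.1) converges strongly to $Q_\Omega u'$, where $Q_\Omega$ is the sunny nonexpansive retraction of $X$ onto $\Omega$.*

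*Proof.* Fix $\varepsilon>0$. We claim that the set
$$\Lambda=\{n:\ d_n\ge2\varepsilon\ \text{ and }\ d_{n+1}>d_n-\varepsilon\eta_n\}$$
is finite. Suppose not. On $\Lambda$ we have $-\varepsilon\sigma_n<d_{n+1}-d_n\le K\sigma_n$, so Lemma 3.3 applies. Moreover, (3.3) gives $h_n>d_n-\varepsilon\ge\varepsilon$ on $\Lambda$, and hence
$$\varepsilon\|y_n-p\|^{q-1}\le\langle u_n-p,j(y_n-p)\rangle,\quad\forall n\in\Lambda.$$
Since $u_n\to u'$ and $\{y_n\}$ is bounded, Lemmas 3.3 and 2.2 show that the right side has nonpositive upper limit along $\Lambda$. Thus $y_n\to p$, and so $x_n\to p$, along $\Lambda$. This contradicts $d_n\ge2\varepsilon$ and proves the claim.

For all large $n$ we now have
$$d_{n+1}\le d_n-\varepsilon\eta_n\quad\text{if }d_n\ge2\varepsilon,\qquad\qquad d_{n+1}\le d_n+K\sigma_n<3\varepsilon\quad\text{if }d_n<2\varepsilon.$$
Because $\sum_n\eta_n=\infty$, the second case occurs for some such $n$. From then on, the two inequalities keep $d_n$ below $3\varepsilon$. As $\varepsilon$ was arbitrary, $x_n\to p$. □

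**Remark 3.5.** Theorem 3.4 contains [13, Theorem 3.4]. There $Q_\Omega$ is described as a retraction of $C$, although $u'$ may be any point of $X$. By Remark 2.3, our $Q_\Omega$ restricts to the unique sunny nonexpansive retraction of $C$ onto $\Omega$. For every $u'\in X$, the point $Q_\Omega u'$ is characterized by (2.5), which is the property of the limit used in [13].

## 4. A deduced result of the main theorem

Weak sequential continuity of $j$ entered only in the proof of Lemma 2.2. It can be removed by means of two known facts, which were not used above. Both hold in every uniformly smooth Banach space $X$.

- (Reich [14].) If $T:X\to X$ is nonexpansive, $F(T)\ne\emptyset$ and $u\in X$, then the solutions of $x_t=tu+(1-t)Tx_t$ converge strongly to a fixed point of $T$ as $t\downarrow0$.
- The normalized duality mapping, and hence also $j_q$, is uniformly norm-to-norm continuous on bounded sets; see [19].

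**Corollary 4.1.** *Theorem 3.4 remains true if the weak sequential continuity of $j_q$ is omitted and all its other hypotheses are kept.*

*Proof.* It suffices to recover the conclusion of Lemma 2.2. By Reich's theorem, the points $p_m$ in its proof converge strongly to some $p\in F(T)$. Let $\{v_n\}$ be bounded with $v_n-Tv_n\to0$. By (2.3),
$$\limsup_{n\to\infty}\langle u-p_m,j(v_n-p_m)\rangle\le0$$
for each $m$. As $m\to\infty$, these pairings converge to $\langle u-p,j(v_n-p)\rangle$ uniformly in $n$, by uniform continuity of $j$ on bounded sets. This gives (2.2). □

In particular, one may take $X=L^r$ with $1<r<\infty$ and $q=\min\{r,2\}$.

## 5. Conclusion

The convergence theorem of Puangpee and Suantai follows from the linear estimate (3.2), uniform convexity applied to the three points that form the next iterate, and Browder's construction of the limit. The proof never compares the operators selected at consecutive steps, so it needs no condition on successive differences of the parameters. With Reich's theorem, the same argument works in every uniformly convex and $q$-uniformly smooth Banach space, under the remaining hypotheses of Theorem 3.4.
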